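# The Exact Order of the Sampling Error in Diffusion Completion of EIT Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In electrical impedance tomography (EIT), a conditional diffusion model can fill in the unobserved entries of a Dirichlet-to-Neumann (DtN) matrix. For convex inclusions with $n_v$ vertices, Chen, Yang and Yi bounded the discretization error of the $T$-step conditional DDPM sampler by $O(n_v\log^3T/T)$ in total variation, whatever is observed. We show that the worst case over priors is $\Theta(\ell\log^{3/2}T/T)$ for large $T$, where $\ell\ge1$ is the dimension of the set of DtN matrices consistent with the observation. The constants depend only on the noise schedule. One always has $\ell\le 2n_v$. For generic voltage patterns, $m$ observed entries in any arrangement give $\ell\le(2n_v-m)_+$, and for $m>2n_v$ the discretization error disappears. We also prove the bound $O(\log^{7/2}T/T)$ for bounded measurable conductivities with no parametric structure.

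## 1 Introduction

EIT recovers a conductivity from boundary voltages and currents. Many solvers need the whole DtN matrix, while an experiment may supply only a few entries. One remedy is to complete the matrix first, using low-rank structure [2] or a learned prior. Chen, Yang and Yi [1] use a conditional version of the DDPM sampler [3]. Their main theorem, for convex polygonal inclusions, is
$$\mathrm{TV}(p_{X_1\mid Z=z},p_{Y_1^z})\lesssim \frac{n_v\log^3T}{T}+\varepsilon_{\rm score}\sqrt{\log T}.\tag{1}$$
It follows from a covering estimate and a theorem of Liang, Huang and Chen [4]. The bound is the same whether one entry or all entries are observed.

Later work controls diffusion samplers by the step size times a mutual information [5]. Here that information can have order $n_v\log T$, so a bound of this form gives at best $n_v\log^2T/T$. Jain and Zhang [6] and Jiao, Zhou and Li [7] prove second-order relative entropy bounds in terms of the ambient dimension, and the exponent $3/2$ appears in the upper bound of [6]. We borrow their reference chain, which alternates the probability flow with added noise. The lower bound in [7] is $d/T^2$ in relative entropy, for Gaussian targets on $\mathbb R^d$. Other samplers can be much faster [8]; this paper concerns the sampler of [1].

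On the EIT side, DtN maps of interior perturbations are exponentially compressible [9]. Their planar metric entropy has order $\log^3(1/\epsilon)$ [10], which corresponds to $\log^4T/T$ in a mutual information bound. An analytic model with $k$ parameters is determined by $2k+1$ random scalar measurements [11]. Infinite rank of differences of boundary maps is used for identifiability in [12], and we use the same property to handle arbitrary masks.

Our contributions are as follows.

- **A sharp bound that depends on the mask.** Theorem 4.6 replaces $n_v\log^3T$ in (1) by $\ell_z\log^{3/2}T$, where $\ell_z\le2n_v$ is the dimension of the set of consistent completions. The prior is arbitrary, and the hypothesis $2n_v\ge\log N^2$ of [1] is removed.
- **A matching lower bound.** Theorem 4.7 shows that this order is attained, in both $\ell_z$ and $T$, for every observation with $\ell_z\ge1$.
- **The effect of each entry.** For generic patterns, each observed entry removes one dimension. With more than $2n_v$ entries, the guarantee extends to the clean output (Corollary 4.8).
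- **General conductivities.** Theorem 4.9 gives bounds uniform in the discretization, one of which needs no polygonal structure.

Section 2 describes the problem and Section 3 the sampler. Section 4 contains the analysis, with two longer proofs in the appendices.

## 2 Problem Setup

Let $\Omega$ be the unit disk, and let $u_\gamma^f$ solve $\nabla\cdot(\gamma\nabla u)=0$ with trace $f\in H^{1/2}(\partial\Omega)$. The DtN map is the symmetric form $\langle\Lambda_\gamma f,g\rangle=\int_\Omega\gamma\nabla u_\gamma^f\cdot\nabla u_\gamma^g$.

**Conductivities.** Let $\mathcal V\subset\mathbb R^{2n_v}$ be the open set of counterclockwise vertex lists $v$ of strictly convex polygons $P(v)\subset\Omega$. Put $\gamma_v=1+(\kappa-1)\chi_{P(v)}$, with $\kappa>0$ and $\kappa\neq1$.

As in [1], $v$ is *admissible* if $\operatorname{dist}(P(v),\partial\Omega)\ge d_0$, all sides have length at least $d_1$, and all angles lie in $[\beta_0,\pi-\beta_0]$. These lists form a compact semialgebraic subset of $\mathcal V$ (see [1, §4.1]). Let $K$ be the corresponding class of conductivities.

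Let $K_\infty$ consist of all measurable $\gamma$ with $0<\gamma_{\min}\le\gamma\le\gamma_{\max}$ and $\gamma=1$ on $\{|x|>1-d_0\}$. The positive constants defining these classes are the *a priori data*.

**Measurements.** Fix patterns $f_1,\dots,f_N,g_1,\dots,g_N$ of $H^{1/2}$ norm at most 2, and set
$$F(\gamma)=N^{-1/2}\big(\langle\Lambda_\gamma f_j,g_i\rangle\big)_{i,j}\in\mathbb R^{N^2}.$$
The map $F_N$ of [1] is the case of two orthonormal families. The energy estimate bounds $|F|$ by $\sqrt N$ times a constant depending on the a priori data.

**Partial observations.** Draw $\gamma$ from a prior, and let $X_0=F(\gamma)$ and $Z=(M\odot X_0,M)$ for a binary mask $M$. For $z=(x^{\rm o},M)$ define
$$S_z=\{x\in F(K):M\odot x=x^{\rm o}\},\qquad \ell_z=\dim S_z,$$
using Hausdorff dimension. For a prior on $K$ and almost every $z$, the conditional law of $X_0$ is supported in $S_z$.

## 3 Method

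We keep the schedule of [1]. Fix $c_0\ge2$ and $c_1\ge c_0+22$, and set
$$h=\frac{c_1\log T}{T},\qquad\beta_1=T^{-c_0},\qquad\beta_{t+1}=h\min\{\beta_1(1+h)^t,1\}.$$
Write $\alpha_t=1-\beta_t$ and $\bar\alpha_t=\prod_{i\le t}\alpha_i$. Let $X_t=\sqrt{\bar\alpha_t}X_0+\sqrt{1-\bar\alpha_t}\,G$, with $G$ standard Gaussian and independent of $(X_0,Z)$.

Let $s_t$ estimate $s_t^\star=\nabla\log p_{X_t\mid Z=z}$. The sampler starts from $Y_T^z\sim\mathcal N(0,I)$ and iterates
$$Y_{t-1}^z=\frac{Y_t^z+\beta_ts_t(Y_t^z)+\sigma_tW_t}{\sqrt{\alpha_t}},\qquad\sigma_t^2=\frac{(\alpha_t-\bar\alpha_t)\beta_t}{1-\bar\alpha_t},$$
with independent standard Gaussians $W_t$. The score assumption of [1] is in force throughout.

**Assumption 3.1.** For almost every $z$, $\ \frac1T\sum_{t=1}^T\mathbb E[|s_t-s_t^\star|^2(X_t)\mid Z=z]\le\varepsilon_{\rm score}^2$.

## 4 Error Analysis

Sections 4.1 and 4.2 show that $S_z$ is a union of boundedly many nearly flat pieces, and compute its dimension. Section 4.3 bounds the sampling error by a sum of local quantities, one for each dyadic noise level. Section 4.4 combines these estimates.

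**Notation.** Constants $c,C$ depend at most on $c_0,c_1$. Constants $C_*$ may also depend on the a priori data and the patterns. Matrix norms are Frobenius norms, with inner product $A:B$.

### 4.1 Regularity of the DtN map

**Lemma 4.1.**

1. The map $v\mapsto\Lambda_{\gamma_v}$ is real analytic on $\mathcal V$ in operator norm.
2. For $\gamma\in K_\infty$, truncating $\Lambda_\gamma-\Lambda_1$ to Fourier modes of order at most $n$ changes it by $O((1-d_0)^n)$, uniformly in $\gamma$. In particular, its range consists of analytic functions.
3. If $P(v)\ne P(w)$, then $\Lambda_{\gamma_v}-\Lambda_{\gamma_w}$ has infinite rank.

*Proof.* (1) Choose a polygon in $\Omega$ containing $P(v)$ in its interior. Triangulate it so that each side of $P(v)$ is an edge. Let $\Phi_V$ be the piecewise affine map that moves $v_i$ to $v_i+V_i$ and fixes the other nodes and the exterior.

For small $V$, this map is bi-Lipschitz and sends $P(v)$ onto $P(v+V)$. As in [1], a change of variables identifies $\Lambda_{\gamma_{v+V}}$ with the DtN map of the coefficient
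$$\gamma_v\det(D\Phi_V)\,D\Phi_V^{-1}D\Phi_V^{-\top}.$$
This is rational in $V$ on each triangle, so the energy form is holomorphic near $V=0$. Its $H_0^1$ block stays invertible, and the DtN map is the Schur complement of that block.

(2) Following [9], use $\langle(\Lambda_\gamma-\Lambda_1)f,g\rangle=\int(\gamma-1)\nabla u_1^f\cdot\nabla u_\gamma^g$. If $f$ has only modes of order above $n$, then
$$\|\nabla u_1^f\|_{L^2(|x|<1-d_0)}\le(1-d_0)^n\|\nabla u_1^f\|_{L^2(\Omega)}.$$
Symmetry handles the other argument.

(3) Let $u=u_1^f$. The Dirichlet principle and the inequality $\gamma|\xi|^2\ge2\xi\cdot\nabla u-\gamma^{-1}|\nabla u|^2$ give the bounds of [13]:
$$(1-\kappa^{-1})\int_{P(v)}|\nabla u|^2\le\langle(\Lambda_{\gamma_v}-\Lambda_1)f,f\rangle\le(\kappa-1)\int_{P(v)}|\nabla u|^2 .$$
On the kernel of the difference, the energies of $u$ in $P(v)$ and $P(w)$ are therefore comparable.

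After exchanging the polygons if necessary, a disk $B\subset P(v)$ is strictly separated from $P(w)$ by a line. In a suitable complex coordinate, $\operatorname{Re}\zeta\le0$ on $P(w)$ and $\operatorname{Re}\zeta\ge\delta>0$ on $B$. As in the enclosure method [14], take $u=\operatorname{Re}\int_0^\zeta p(t)e^{Rt}dt$ with $\deg p<n$. By equivalence of norms on these polynomials,
$$\int_B|\nabla u|^2\ge c_ne^{2R\delta}\int_{P(w)}|\nabla u|^2,$$
with $c_n>0$ independent of $R$. For large $R$, the difference is injective on this $2n$-dimensional space. ∎

### 4.2 Geometry of the consistent completions

By Lemma 4.1, the sets $S_z$ form a definable family in the o-minimal structure $\mathbb R_{\rm an}$ [15], and $\ell_z\le2n_v$.

We use the following theorem of Kurdyka and Parusiński [16, §1]. A definable family of subsets of $\mathbb R^d$ can be partitioned into finitely many definable families such that any two points $x,x'$ of a member are joined within that member by an arc of length at most $L_d|x-x'|$. The constant $L_d$ depends only on $d$.

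**Lemma 4.2 (Nearly flat pieces).** There is $n_*$, independent of $z$, such that $S_z$ is a union of at most $n_*$ Borel sets $S^j$ with the following property. For some subspace $V_j$ of dimension at most $\ell_z$,
$$\operatorname{dist}(x-x',V_j)\le|x-x'|/(2N)\qquad(x,x'\in S^j).$$

*Proof.* A $C^1$ cell decomposition of the family splits each $S_z$ into boundedly many manifolds. Subdivide using a finite net of the Grassmannians, so that on each part the tangent projections lie within $(2NL_{N^2})^{-1}$ of a fixed projection. Apply the theorem above to each part, and integrate the normal component of the velocity along the connecting arc. ∎

We call the patterns *generic* if
$$f_i=g_i=f_i^0+\sum_{n\ge1}\xi_{in}e_{in},$$
where the $\xi_{in}$ are independent and uniform on $[-1,1]$, $\|f_i^0\|\le1$ and $\sum_n\|e_{in}\|\le1$. We require the closed span of $(e_{in})_n$ to contain $C_c^\infty(\Gamma_i)$ for some open arc $\Gamma_i$. The perturbations may thus be arbitrarily small and confined to electrodes. Let $m$ be the number of distinct unordered pairs $\{i,j\}$ observed by the mask, allowing $i=j$.

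**Proposition 4.3.** Fix an admissible $v$ and let $z=(M\odot F(\gamma_v),M)$. For generic patterns, almost surely, every mask satisfies $\ell_z\le(2n_v-m)_+$, and $S_z$ is a single point if $m>2n_v$. If $N(N+1)>8n_v$, then almost surely $\ell_z=(2n_v-m)_+$ for Lebesgue almost every admissible $v$.

*Proof.* We use two facts.

(a) Let $\Phi(w,f)$ be smooth with values in $\mathbb R^p$, where $w$ ranges over a finite-dimensional manifold. Almost surely, $D_w\Phi$ is onto at every zero of $\Phi(\cdot,f)$ where the derivatives $\partial\Phi/\partial\xi_{in}$ span $\mathbb R^p$. To see this, condition on all but finitely many $\xi_{in}$. Apply the parametric transversality theorem on the open set where the remaining derivatives span, and take a countable union.

(b) If $\psi_1,\dots,\psi_p$ are linearly independent analytic functions, then for each $i$ the vectors $(\langle\psi_a,e_{in}\rangle)_{a\le p}$ span $\mathbb R^p$. Otherwise a nontrivial combination of the $\psi_a$ would vanish on $\Gamma_i$.

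Let $w\in\mathcal V$ range over lists with $P(w)\ne P(v)$, and put $D_w=\Lambda_{\gamma_w}-\Lambda_{\gamma_v}$. We claim that, almost surely, $D_wf_1,\dots,D_wf_N$ are linearly independent for all $w$.

Set $p=2n_v+N$. For each choice of trigonometric basis functions $\varphi_1,\dots,\varphi_p$, apply (a) to
$$(w,b)\mapsto\Big(\big\langle D_w\varphi_a,\textstyle\sum_ib_if_i\big\rangle\Big)_{a\le p},\qquad b\in\mathbb S^{N-1}.$$
Suppose $\sum b_iD_wf_i=0$. By Lemma 4.1(3), some choice makes the $D_w\varphi_a$ independent. Then $(w,b)$ is a zero at which the spanning condition holds, by (b). This contradicts (a), because the domain has dimension $p-1$.

Now take $\Phi=(\langle D_wf_i,f_j\rangle)$, indexed by the observed pairs. By the claim and (b), for each $i,j$ there is $e\in\operatorname{span}(e_{in})_n$ with $\langle D_wf_l,e\rangle=\delta_{lj}$. Varying $f_i$ in direction $e$ changes, to first order, exactly the entry $\{i,j\}$. By (a), the zero set of $\Phi$ is a manifold of dimension $2n_v-m$, and it is empty if $m>2n_v$. Its image, together with $F(\gamma_v)$, contains $S_z$.

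For the last statement, repeat the argument with both polygons varying and the full mask. This shows that $F$ is almost surely injective on $K$. Near almost every admissible $v$, the analytic map $w\mapsto M\odot F(\gamma_w)$ has constant rank at most $m$, so its fiber has dimension at least $2n_v-m$. Definable injections preserve dimension, which gives the reverse inequality. ∎

The set of pairs $(v,\xi)$ where transversality fails is $\sigma$-compact. By Fubini's theorem, the first assertion therefore holds for almost every $z$ under any prior chosen independently of the patterns.

### 4.3 Discretization error at each noise level

Let $X\sim\mu$ and $\tau>0$. Given $X+\tau G$, let $X'$ be an independent posterior sample. Define $G'$ by $X+\tau G=X'+\tau G'$, and put
$$w=\frac{X'-X}{\tau}=G-G',\qquad U=G\cdot w,\qquad U'=-G'\cdot w,\qquad Q_\tau=\max\{U,U'\}.$$
The pairs $(X,G)$ and $(X',G')$ are exchangeable. Since $U+U'=|w|^2$ and $U-U'=|G|^2-|G'|^2$,
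$$|w|^2\le2Q_\tau,\qquad\big||G|^2-|G'|^2\big|\le2Q_\tau.\tag{2}$$
Set $\tau_t^2=(1-\bar\alpha_t)/\bar\alpha_t$ and $\mathcal T=\{2^i\tau_1:i\ge0\}\cap(0,2\tau_T]$. This set has at most $C\log T$ elements.

**Proposition 4.4.** Let $T\ge\max\{N,C\}$, and let $\mu$ be supported in $\{|x|\le T\}\subset\mathbb R^{N^2}$. For every $t\ge1$, the sampler with target $\mu$ satisfies
$$\mathrm{KL}(p_{X_t}\|p_{Y_t})\le Ch^2\sum_{\tau\in\mathcal T}\mathbb E[Q_\tau+Q_\tau^2]+C\varepsilon_{\rm score}^2\log T+2T^{-20}.$$

The proof is in Appendix A. The next lemma bounds $Q_\tau$ through the directions of secants.

**Lemma 4.5.** Assign measurably to each $x$ a nonempty set $E_x$ of vectors. Let $\Theta_x=\sup_{e\in E_x\setminus\{0\}}|G\cdot e|/|e|$, with $\sup\emptyset=0$, and let $\rho_\tau=\operatorname{dist}(X'-X,E_X)/\tau$. Then
$$\mathbb EQ_\tau^2\le16\sup_x\mathbb E\Theta_x^4+64\,\mathbb E[|G|^2\rho_\tau^2].$$

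*Proof.* On $\{U\ge U'\}$ we have $|w|^2\le2U$. Since $\Theta_X\le|G|$,
$$U\le\Theta_X(|w|+\rho_\tau)+|G|\rho_\tau\le U/2+\Theta_X^2+2|G|\rho_\tau.$$
Exchangeability gives $\mathbb EQ_\tau^2\le2\mathbb E[U^2;U\ge U']$. Finally, $G$ is independent of $X$. ∎

### 4.4 Convergence guarantees for diffusion completion

Write $\mathrm{TV}_z=\mathrm{TV}(p_{X_1\mid Z=z},p_{Y_1^z})$.

**Theorem 4.6 (Completion error).** There is $T_0$, depending only on the schedule, the a priori data and the patterns, with the following property. For every prior on $K$, every mask distribution, every $T\ge T_0$ and almost every $z$,
$$\mathrm{TV}_z\le C\varepsilon_{\rm score}\sqrt{\log T}+\begin{cases}C\,\ell_z\log^{3/2}T/T&\text{if }\ell_z\ge1,\\ C_*\log T/T&\text{if }\ell_z=0,\\ T^{-10}&\text{if }S_z\text{ is a single point.}\end{cases}$$
The same bounds hold for $(\frac12\mathrm{KL}(p_{X_1\mid Z=z}\|p_{Y_1^z}))^{1/2}$.

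*Proof.* Apply Proposition 4.4 to the conditional law $\mu$, followed by Pinsker's inequality. It remains to estimate the sum over $\mathcal T$. Let $\omega(t)=\min\{t,1/t\}$ with $\omega(0)=0$, and note that $\sum_{\tau\in\mathcal T}\omega(t/\tau)\le4$ for all $t\ge0$.

Suppose $\ell_z\ge1$. Let $S^{j(x)}$ be the first piece in Lemma 4.2 that contains $x$, and take $E_x=S^{j(x)}-x$. Then $\Theta_x\le|\mathrm{Proj}_{V_{j(x)}}G|+|G|/(2N)$, so $\mathbb E\Theta_x^4\le C\ell_z^2$.

Different pieces interact at only a few noise levels. Indeed, $X'$ has law $\mu$ for every $\tau$, so
$$\sum_\tau\mathbb E\,\omega(\rho_\tau)\le\sum_j\int\sum_\tau\omega\big(\operatorname{dist}(x',S^j)/\tau\big)\,\mu(dx')\le4n_*.$$
Also $\rho_\tau\le|w|\le|G|+|G'|$, which implies $\rho_\tau\le(1+|G|+|G'|)^2\omega(\rho_\tau)$. Two applications of Cauchy–Schwarz give
$$\sum_\tau\mathbb E[|G|^2\rho_\tau^2]\le C_*\sum_\tau\big(\mathbb E\,\omega(\rho_\tau)\big)^{1/2}\le C_*\sqrt{\log T}.$$
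By Lemma 4.5 and $Q_\tau\le1+Q_\tau^2$, the sum in Proposition 4.4 is at most $C\ell_z^2\log T+C_*\sqrt{\log T}$. The second term is absorbed for $T\ge T_0$.

If $\ell_z=0$, then $S_z$ has at most $n_*$ points. We have
$$Q_\tau\le(1+|G|+|G'|)^3\max_{x,x'\in S_z}\omega(|x-x'|/\tau),$$
so the sum is at most $C_*$. If $S_z$ is a single point, then $Q_\tau=0$. ∎

**Theorem 4.7 (Matching lower bound).** Let $c_0\ge4$. Fix any patterns and any $z$ with $\ell_z\ge1$. For every sufficiently large $T$, there is a finitely supported prior on $K$ that produces the observation $z$ almost surely and for which the sampler with exact scores has
$$\mathrm{TV}_z\ge c\,\ell_z\log^{3/2}T/T.$$

The proof is in Appendix B.

**Corollary 4.8.** For generic patterns independent of the conductivity, the following hold almost surely for $T\ge T_0$. If $m<2n_v$, then
$$\mathrm{TV}_z\le C(2n_v-m)\frac{\log^{3/2}T}{T}+C\varepsilon_{\rm score}\sqrt{\log T}.$$
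If $m>2n_v$, the clean output and the true matrix $x_0$ satisfy
$$\mathbb P\big(|Y_0^z-x_0|>T^{1-c_0}\big)\le T^{-10}+C\varepsilon_{\rm score}\sqrt{\log T},$$
and $Y_0^z=x_0$ when the scores are exact.

*Proof.* Combine Proposition 4.3 and Theorem 4.6. In the second case the conditional law is $\delta_{x_0}$. Since $\sigma_1=0$,
$$Y_0^z-x_0=\beta_1\alpha_1^{-1/2}(s_1-s_1^\star)(Y_1^z).$$
With $X_1$ in place of $Y_1^z$, the norm of the right side has mean at most $\beta_1\sqrt{2T}\varepsilon_{\rm score}$. Apply Markov's inequality and add $\mathrm{TV}_z$. ∎

The threshold $T_0$ is not explicit. In the next theorem, the only condition involving the discretization is $T\ge N$.

**Theorem 4.9 (Uniform bounds).** There is $T_1$, depending only on the schedule and the a priori data, such that for all patterns, all $T\ge\max\{N,T_1\}$ and almost every $z$,
$$\mathrm{TV}_z\le C\varepsilon_{\rm score}\sqrt{\log T}+\frac{C\log^{3/2}T}{T}\cdot\begin{cases}n_v\log\log T&\text{for every prior on }K,\\ d_0^{-2}\log^2T&\text{for every prior on }K_\infty.\end{cases}$$
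This also holds when $Z$ contains measurement noise.

*Proof.* In each case we choose $E_x$ with $\rho_\tau\le1/T$, so that $\mathbb E[|G|^2\rho_\tau^2]\le1$. By Proposition 4.4 and Lemma 4.5, it then suffices to bound $\mathbb E\Theta_x^4$. Only the support of the prior is used.

For $K_\infty$, apply Lemma 4.1(2) with $n=\lceil(c_0+2)d_0^{-1}\log T\rceil$. We may take $E_x$ to be one fixed subspace of dimension at most $(2n+1)^2$. Hence $\mathbb E\Theta_x^4\le Cn^4$.

For $K$, put $k=2n_v$. Cover the admissible lists by $n_0$ balls such that $\Lambda_{\gamma_v}$ is bounded and holomorphic on the complex balls of twice the radius. The number $n_0$ depends only on the a priori data. The Taylor polynomials $p_j$ of degree $D=\lceil(c_0+2)\log_2T\rceil$ approximate $F$ within $\tau_1/T$ on these balls. Take $E_x=\bigcup_j(p_j(\mathbb R^k)-x)$.

Suppose $p_j(\mathbb R^k)-x$ contains $n\ge e^k$ vectors whose directions are $\epsilon$-separated. A random hyperplane through the origin separates a given pair with probability at least $\epsilon/\pi$. Hence some $q=\lceil2\pi\epsilon^{-1}\log n\rceil$ hyperplanes strictly separate all pairs.

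By Warren's theorem [17], $q\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(4eDq/k)^k$ strict sign patterns. Thus $n\le(4eDq/k)^k$, which gives $\log n\le2k\log(CD/\epsilon)$. Dudley's entropy bound and Gaussian concentration [18] now yield
$$\mathbb E\Theta_x^4\le C(k\log D+\log n_0)^2\le C(n_v\log\log T)^2.\qquad∎$$

## 5 Conclusion and Discussion

For any fixed observation with $\ell_z\ge1$, the worst-case discretization error of conditional DDPM completion has order $\ell_z\log^{3/2}T/T$. Generic measurements lower $\ell_z$ one entry at a time, until no discretization error remains.

The results have three limitations. As in [1], the accuracy of the score is assumed and is not derived from training data. The extremal prior depends on $T$, so a fixed prior may converge faster. Finally, the reduction in dimension uses exact observations, and Corollary 4.8 does not assert stability under measurement noise.

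## Appendix A. Proof of Proposition 4.4

**The schedule.** For $t\ge2$ let $\theta_t=\beta_t/(1-\bar\alpha_t)=1-\tau_{t-1}^2/\tau_t^2$. With $q_t=\min\{\beta_1(1+h)^{t-1},1\}$, induction gives $\sum_{i\le t}\beta_i\ge q_t$. Hence $1-\bar\alpha_t\ge q_t/2$. While $q_t<1$, the sum equals $q_t(1+O(h))$. Therefore
$$\theta_t\le2h,\qquad\theta_t=h\big(1+O(h+\tau_t^2)\big).\tag{3}$$
Since $\beta_t=h$ once $t-1\ge c_0\log T/\log(1+h)$, we have $\frac12T^{-2c_1}\le\bar\alpha_T\le2T^{c_0-c_1}$. Convexity of relative entropy gives
$$\mathrm{KL}(p_{X_T}\|\mathcal N(0,I))\le\tfrac12(\bar\alpha_TT^2+N^2\bar\alpha_T^2)\le2T^{-20}.$$

**The reference chain.** Let $\bar G_\tau(x)=\mathbb E[G\mid X+\tau G=x]$ and $\hat x_t=Y_t/\sqrt{\bar\alpha_t}$. The sampler becomes
$$\hat x_{t-1}=\hat x_t-\theta_t\tau_t\bar G_{\tau_t}(\hat x_t)+\sqrt{\theta_t}\,\tau_{t-1}W_t+\beta_t\bar\alpha_t^{-1/2}(s_t-s_t^\star)(Y_t).\tag{4}$$
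The field $\bar G_\tau$ is Lipschitz, and by the heat equation the flow $\dot x=\bar G_\tau(x)$ transports the laws of $X+\tau G$.

Following [6, 7], define a reference step by running this flow from $\tau_t$ to $\hat\tau_t=(1-\theta_t)\tau_t$ and adding $\sqrt{\theta_t}\tau_{t-1}W_t$. Because $\hat\tau_t^2+\theta_t\tau_{t-1}^2=\tau_{t-1}^2$, the reference chain started from $X+\tau_TG$ has the exact marginals.

The two transition kernels are Gaussian with equal covariance. Their means differ by the score error and by the Taylor remainder $\int_{\hat\tau_t}^{\tau_t}(\tau-\hat\tau_t)\ddot x\,d\tau$. By Cauchy–Schwarz, their expected relative entropy is at most
$$C\theta_t^2\int_{\hat\tau_t}^{\tau_t}\tau\,\mathbb E|\ddot x|^2d\tau+2\beta_t\mathbb E|s_t-s_t^\star|^2(X_t).$$

If $\tau\in[\hat\tau_t,\tau_t]$, then $[\tau_{t-1},\tau_t]\subset[(1-2h)\tau,\tau/(1-2h)]$. As $\theta_t\le2\log(\tau_t/\tau_{t-1})$, the sum of $\theta_t^2$ over such $t$ is at most $Ch^2$. By the chain rule and data processing, it remains to prove
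$$\int_{\tau/2}^\tau\sigma\,\mathbb E|\ddot x(\sigma)|^2d\sigma\le C\,\mathbb E[Q_\tau+Q_\tau^2].\tag{5}$$

**The acceleration is a gradient.** We use stochastic localization [19]. Put $\eta=\tau^{-2}$ and $y_\eta=\eta X+B_\eta$, where $B$ is a Brownian motion, and let $\mathcal F_\eta$ be the filtration of $y$. The posterior is $\mu_\eta(dx)\propto e^{y\cdot x-\eta|x|^2/2}\mu(dx)$.

Let $a_\eta$ and $\Sigma_\eta$ be its mean and covariance, and let $\mathsf t_\eta=\int(x-a_\eta)|x-a_\eta|^2d\mu_\eta$. Define
$$D_\eta=\mathrm{KL}(\mu_\eta\|\mu),\qquad H_\eta=D_\eta-\tfrac\eta2\operatorname{tr}\Sigma_\eta.$$
Differentiating in $y$ gives $\nabla D=\Sigma(y-\eta a)-\frac\eta2\mathsf t$ and $\nabla\operatorname{tr}\Sigma=\mathsf t$. Thus $\nabla H=\Sigma(y-\eta a)-\eta\mathsf t$.

Along the flow, $y=\eta x$ and $\dot x=(x-a)/\tau$. Hence $\dot\eta=-2\eta/\tau$ and $\dot y=-(y+\eta a)/\tau$, and
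$$\dot a=\operatorname{Cov}_{\mu_\eta}\big(X,\ \dot y\cdot X-\dot\eta|X|^2/2\big)=-\nabla H/\tau,\qquad\ddot x=-\dot a/\tau=\eta\nabla H.$$
So the left side of (5) equals $\frac12\int_\eta^{4\eta}\mathbb E|\nabla H_u|^2du$.

**A martingale estimate.** With the innovation $dW=dy-a\,du$, we have $da=\Sigma\,dW$. Therefore $\operatorname{tr}\Sigma$ has drift $-\|\Sigma\|^2$. The process $\iota_u=\log\frac{d\mu_u}{d\mu}(X)$ satisfies
$$d\iota_u=(X-a_u)\cdot dB_u+\tfrac12|X-a_u|^2du,\tag{6}$$
so $D_u=\mathbb E[\iota_u\mid\mathcal F_u]$ has drift $\frac12\operatorname{tr}\Sigma_u$. It follows that $dH=\nabla H\cdot dW+\frac u2\|\Sigma\|^2du$. By the Itô isometry,
$$\int_\eta^{4\eta}\mathbb E|\nabla H_u|^2du=\mathbb E\Big(H_{4\eta}-H_\eta-\int_\eta^{4\eta}\tfrac u2\|\Sigma_u\|^2du\Big)^2.$$

Let $q^2=\mathbb E[Q_\tau+Q_\tau^2]$. We bound each term on the right by $Cq$ in $L^2$. For $u\ge\eta$ and $p\in\{2,4\}$, Jensen's inequality gives
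$$\sqrt\eta\,\|X-a_u\|_{L^p}\le2\sqrt\eta\,\|X-a_\eta\|_{L^p}\le2\|w\|_{L^p}.\tag{7}$$
Together with (2), this handles the two trace terms.

The integral $\int_\eta^{4\eta}\|\Sigma_u\|^2du$ is the quadratic variation of $a$. The Burkholder–Davis–Gundy inequality, whose constant is independent of dimension, bounds its $L^2$ norm by $C\|a_{4\eta}-a_\eta\|_{L^4}^2\le Cq/\eta$.

Finally,
$$\|D_{4\eta}-D_\eta\|_{L^2}\le\|\iota_{4\eta}-\iota_\eta\|_{L^2}+\|\iota_\eta-D_\eta\|_{L^2}.$$
The first term is at most $Cq$ by (6) and (7). For the second, $\iota_\eta+|G|^2/2$ is $\mathcal F_\eta$-measurable, so its square equals $\frac18\mathbb E(|G|^2-|G'|^2)^2\le q^2/2$ by (2). This proves (5). ∎

## Appendix B. Proof of Theorem 4.7

We construct a prior with $J\asymp\log T$ independent binary labels, one for each scale. The sampler biases the average label by order $\ell h$. These biases add to $\ell hJ$, while the sum of the labels fluctuates only by $\sqrt J$.

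### B.1 The bias functional

For a random pair $(b,X)\in\{0,1\}\times\mathbb R^\ell$, call $x=X+\eta^{-1/2}G=y_\eta/\eta$ the *observation at level $\eta$*. With $u_\eta(y)=\mathbb E[b\mid y_\eta=y]$, define
$$\phi(b,X;\eta)=\eta^2\,\mathbb E[\Sigma_\eta:\nabla^2u_\eta].$$
This is invariant under $(X,\eta)\mapsto(rX,\eta/r^2)$. It vanishes when $b$ and $X$ are independent.

**Lemma B.1.** We have $|\phi|\le C\ell^2$. Moreover:

1. If the joint law of $b$ and the observation at level $2\eta$ changes by $\epsilon$ in total variation, then $\phi$ changes by at most $C\ell^2\sqrt\epsilon$.
2. Let $X^c$ be finitely valued and independent of $(b,X)$. If it can be recovered from the level-$\eta$ observation of $X^c+X$ with error probability $\epsilon$, then adding $X^c$ to $X$ changes $\phi$ by at most $C\ell^2\sqrt\epsilon$.
3. If $b$ can be recovered at level $\eta$ with error probability $\epsilon$, then $|\phi|\le C\ell^2\sqrt\epsilon$.

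*Proof.* Write $x=x'+(2\eta)^{-1/2}G_1$, where $x'$ is the observation at level $2\eta$. Put $\xi=G_1-\mathbb E[G_1\mid x]$. Differentiating the Gaussian convolution gives
$$\phi=2\,\mathbb E\Big[\big(2\mathbb E[\xi\xi^\top\mid x]-I\big):\mathbb E[(b-u)\xi\xi^\top\mid x]\Big].$$
The first bound and (3) follow from Hölder's inequality.

This formula also expresses $\phi$ as the mean of a fixed polynomial in five posterior samples of $(b,G_1)$, independent given $x$. Each sample of $G_1$ is standard Gaussian, so the polynomial has $L^2$ norm at most $C\ell^2$ in every model. By Cauchy–Schwarz, it suffices to show that the joint law of the samples changes by $O(\epsilon)$.

In (1), the law of $x$ changes by at most $\epsilon$, and the posterior by at most $2\epsilon$ on average. In (2), conditioning also on $X^c$ gives the model without $X^c$. This conditioning changes the posterior by at most $2\epsilon$ on average. ∎

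### B.2 A bias of order $\ell$ per scale

For independent copies $(b_i,A_i)$ of a pair $(b,A)\in\{0,1\}\times\mathbb R^\ell$, put
$$\phi_j(\eta)=\phi\Big(b_j,\sum_{i=1}^J\lambda^{i-j}A_i;\eta\Big).$$

**Lemma B.2.** There are absolute constants $\lambda\in(0,1/30]$, $R_0$ and $\ell_0$ with the following property. For $\ell=1$ or $\ell\ge\ell_0$, and every $J$, some finitely supported law with $|A|\le R_0\sqrt\ell$ satisfies
$$|\phi_j(\eta)|\le C\ell^3\min\{\eta,1/\eta\}^{1/4},\qquad\sum_{j=1}^J\int_0^\infty\phi_j(\eta)\frac{d\eta}\eta\le-c\ell J.\tag{8}$$

*Proof.* **Step 1: the first bound.** In our constructions, distinct atoms of $(b,A)$ have positions at least $\delta_0\sqrt\ell$ apart. Here $\delta_0\le1$ and $R_0\ge2$ are absolute, and we take $\lambda\le\delta_0/(8R_0)$.

Two digit strings that first differ at position $i$ give points at least $\lambda^{i-j}\delta_0\sqrt\ell/2$ apart. Nearest-point decoding therefore recovers the first $i$ digits unless
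$$|G|\ge\lambda^{i-j}\delta_0\sqrt{\eta\ell}/4.\tag{9}$$
For $\eta\ge1$, apply Lemma B.1(3) with $i=j$ and Markov's inequality. For $\eta\le1$, delete the term $A_j$, which makes the label independent of the sum. Lemma B.1(1) applies with $\epsilon\le C\sqrt{\eta\ell}$.

**Step 2: dimension one.** Take $A=b$ with $\mathbb P(b=1)=3/4$. As $\lambda\to0$, Lemma B.1(2) removes the digits $i<j$ and Lemma B.1(1) removes the digits $i>j$. Uniformly in $j$ and $J$,
$$\phi_j(\eta)\to\phi(b,b;\eta)=\eta^2\,\mathbb E[u^2(1-u)^2(1-2u)].$$
The log-odds $t=\log\frac u{1-u}$ has density proportional to $e^{-(t-\log3)^2/(2\eta)}\cosh(t/2)$. This density is larger at $t>0$ than at $-t$, so the limit is negative. Dominated convergence gives (8) for all sufficiently small $\lambda$.

**Step 3: random codebooks.** For large $\ell$, draw sets $\mathcal C_0$ and $\mathcal C_1$ of $M_0=3^\ell$ and $M_1=300^\ell$ independent standard Gaussian points. Let $b$ be uniform, and let $A$ be uniform on $\mathcal C_b$.

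We use Gaussian tails and the bound $\mathbb P(|G-x|\le\rho\sqrt\ell)\le(\rho\sqrt e)^\ell$. For suitable $R_0$ and $\delta_0$, they show that the norm and separation conditions hold on an event $\mathcal G$ of probability at least $1-e^{-c\ell}$.

We also use a second-moment form of soft covering [20]. For a codebook of size $M$, compare the observation at level $\eta$ with the observation of a standard Gaussian. A Gaussian integral shows that the mean $\chi^2$ divergence between them is
$$\big((1+\eta)^\ell-1\big)/M.\tag{10}$$

Put $\varsigma^2=\sum_{i=1}^{J-j}\lambda^{2i}\le2\lambda^2$. Define an *ideal model* $\tilde X=\tilde A+\varsigma G_2$, where $G_2$ is an independent standard Gaussian. Here $\tilde A$ is uniform on $\mathcal C_0$ if $b=0$ and standard Gaussian if $b=1$. Let $\tilde\phi$ be its bias functional. The following approximations hold on $\mathcal G$, with errors of mean $O(e^{-c\ell})$.

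- For $\eta\le1/2$, $\phi_j\approx0$. By (10), $A_j$ can be replaced by a Gaussian independent of $b_j$.
- For $1/4\le\eta\le100$, $\phi_j\approx\tilde\phi$. The digits $i<j$ are removed by (9), whose threshold is at least $2\sqrt\ell$. Then (10) replaces $\mathcal C_1$ and, one at a time, the digits $i>j$ by Gaussians. The errors sum geometrically, because the numerator of (10) is convex and vanishes at $0$, and $200\lambda^2\le1$.
- For $\eta\ge100$, $\phi_j\approx0$. In the ideal model at level 100, test whether the observation is within $\sqrt\ell/6$ of $\mathcal C_0$. This recovers $b$ with exponentially small error, since $3\sqrt e/6<1$ and $\varsigma^2+1/100<1/72$. The preceding reductions transfer the test to $b_j$, and higher levels are more informative.

Combine these errors with the first bound in (8) by taking a geometric mean. Uniformly in $j$, $J$ and $\eta_-\in[1/4,1/2]$, we obtain
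$$\mathbb E\Big[\mathbf 1_{\mathcal G}\int_0^\infty\phi_j\frac{d\eta}\eta\Big]=\mathbb E\int_{\eta_-}^{100}\tilde\phi\,\frac{d\eta}\eta+o(1)\qquad(\ell\to\infty).\tag{11}$$

**Step 4: the ideal model.** Let $\mathbb E_1$ average over $\mathcal C_0$ and over the path $y$ given $b=1$. Under this law, $y_\eta\sim\mathcal N(0,v_\eta I)$ and $dy=k_\eta y\,d\eta+dW$. The scalars $v_\eta$ and $k_\eta$ lie between positive absolute constants on $[1/4,100]$.

The likelihood ratio of $b=0$ to $b=1$ is $L=M_0^{-1}\sum_iL^i$, with one term for each codeword. It is a continuous martingale starting from 1. Each $L^i_\eta(y)$ has mean one both over $y$ and over its codeword.

Put $f=\log(1+L)$. Then $u=e^{-f}$ and $\Sigma=kI+\nabla^2f$, and the law of $y_\eta$ has density $e^f/2$ with respect to its law given $b=1$. Itô's formula gives
$$df=\nabla f\cdot dW-\tfrac12|\nabla f|^2d\eta,\qquad d\nabla f=\nabla^2f\,dW-\Sigma\nabla f\,d\eta.\tag{12}$$
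Let $e(\eta)=\mathbb E_1|\nabla f|^2$. Since $f\ge0$ starts from $\log2$, we have $\int_0^\infty e\le2\log2$. Choose $\eta_-$ with $e(\eta_-)\le8\log2$.

By (12), $e'=\mathbb E_1\|\nabla^2f\|^2-2\mathbb E_1[\nabla f\cdot\Sigma\nabla f]$. Therefore
$$\frac{\mathbb E\tilde\phi}\eta=\frac\eta2\,\mathbb E_1\big[\Sigma:(\nabla f\nabla f^\top-\nabla^2f)\big]=-\frac\eta4\big(\mathbb E_1\|\nabla^2f\|^2+e'+2k\,\mathbb E_1\Delta f\big).$$
Gaussian integration by parts gives $|\mathbb E_1\Delta f|\le C\sqrt{\ell e}$. Integrating the term $\eta e'$ by parts, we find
$$\mathbb E\int_{\eta_-}^{100}\tilde\phi\,\frac{d\eta}\eta\le-\frac1{16}\int_{\eta_-}^{100}\mathbb E_1\|\nabla^2f\|^2d\eta+C\sqrt\ell.\tag{13}$$

**Step 5: the Hessian is large.** Define $L^\sharp$ and $f^\sharp$ from an independent copy of $\mathcal C_0$, along the same path $y$. Put $g=f-f^\sharp$.

By Step 3, $L_{\eta_-}\to1$ in $L^1$ and $L_{100}\to0$ in probability as $\ell\to\infty$. Optional stopping shows that $L$ reaches 4 in $[\eta_-,100]$ with probability at least $1/4-o(1)$. At that time $L^\sharp$ has conditional mean 1, so $L^\sharp\le2$ with conditional probability at least $1/2$. Thus
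$$\mathbb E_1\sup_{[\eta_-,100]}|g|\ge\tfrac18\log\tfrac53-o(1).$$
On the other hand, (12), Doob's inequality and Cauchy–Schwarz bound the left side by $o(1)+C(\int_{\eta_-}^{100}\mathbb E_1|\nabla g|^2)^{1/2}$. Hence
$$\int_{\eta_-}^{100}\mathbb E_1|\nabla g|^2d\eta\ge c.\tag{14}$$

Fix $\eta$, and let $\Pi$ be the projection in $L^2(\mathcal N(0,v_\eta I))$ onto polynomials of degree at most $D=\lfloor\ell/4\rfloor$. Gaussian hypercontractivity gives $\|\Pi\psi\|_2\le2^{D/2}\|\psi\|_{3/2}$.

Deleting the $i$th term of $L$ changes $f$ by at most $\log(1+L^i/M_0)\le(L^i/M_0)^{2/3}$. This function has $L^{3/2}$ norm $M_0^{-2/3}$. The Efron–Stein inequality [18], applied to each Hermite coefficient, gives
$$\mathbb E\|\Pi g\|_2^2\le2M_0\cdot2^DM_0^{-4/3}\le2e^{-c\ell}.$$
Expanding $g$ in Hermite polynomials, we conclude that
$$4\,\mathbb E_1\|\nabla^2f\|^2\ge\mathbb E_1\|\nabla^2g\|^2\ge\frac D{v_\eta}\Big(\mathbb E_1|\nabla g|^2-\frac D{v_\eta}\mathbb E\|\Pi g\|_2^2\Big).$$
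By (13) and (14), the quantity (11) is at most $-c\ell$ for $\ell\ge\ell_0$. Summing over $j$ shows that some codebooks in $\mathcal G$ satisfy (8). ∎

### B.3 From bias to total variation

Let $\ell=\ell_z$ if $\ell_z\ge\ell_0$, and $\ell=1$ otherwise. From now on $T\to\infty$, and constants in $O(\cdot)$ and $o(\cdot)$ may depend on $S_z$ and $N$.

By cell decomposition, $S_z$ contains the image of a map $\Psi(\zeta)=x_*+\mathsf O\zeta+O(|\zeta|^2)$ defined near $0\in\mathbb R^\ell$, where $\mathsf O$ is a linear isometry. Using Lemma B.2, set
$$r=T^{1/8}\tau_1,\qquad J=\Big\lfloor\frac{\log T}{16\log(1/\lambda)}\Big\rfloor,\qquad X=\frac r{R_0\sqrt\ell}\sum_{j=1}^J\lambda^jA_j,$$
so that $|X|\le r$.

First consider the flat target $x_*+\mathsf OX$. Apply Proposition 4.4 and Lemma 4.5 with $E_x=\operatorname{range}\mathsf O$. For every $t\ge1$,
$$\mathrm{KL}(p_{X_t}\|p_{Y_t})\le C\ell^2h^2J.\tag{15}$$

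Put $\eta_t=\tau_t^{-2}$ and $\delta_t=\eta_{t-1}-\eta_t=\theta_t\eta_{t-1}$. By (4), the vector $\hat y_t=\eta_t\mathsf O^\top(\hat x_t-x_*)$ satisfies
$$\hat y_{t-1}=\hat y_t+\delta_ta_{\eta_t}(\hat y_t)+\sqrt{\delta_t}\,\mathsf O^\top W_t .$$

Now let $u_\eta(y)=\mathbb E[\sum_j(b_j-\mathbb Eb_j)\mid y_\eta=y]$. Its derivatives are cumulants of bounded variables, so $\partial_\eta^i\nabla^ju=O(Jr^{2i+j})$ uniformly.

With $\psi(y)=\mathbb Eu_{\eta+\delta}(y+\sqrt\delta G)$, the martingale property reads $u_\eta(y)=\int\psi(y+\delta x)\,\mu_\eta(dx)$. Expand $\psi$ around $y+\delta a_\eta$, and use $\nabla^2\psi(y+\delta a_\eta)=\nabla^2u_\eta(y)+O(J\delta r^4)$. This gives
$$\psi(y+\delta a_\eta)-u_\eta(y)=-\tfrac12\delta^2\,\Sigma_\eta:\nabla^2u_\eta+O(J\delta^3r^6).$$

Sum this identity along the sampler, noting that $\delta_tr^2\le2hT^{1/4}$. There are four errors.

- The initial value has mean $O(JT^{-10})$.
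- The remainders total $O(Jh^3T^{7/4})$.
- Replacing the law of $\hat y_t$ by that of $y_{\eta_t}$ in the main terms costs $O(J^{3/2}h^3T^{3/2})$, by (15).
- Replacing the sum by an integral costs $O(Jh^2T^{3/4})$. Indeed, (3) gives $\delta_t=h\eta+O(h^2\eta_1)$ on $[\eta_t,\eta_{t-1}]$. Also $\mathbb E[\Sigma:\nabla^2u]$ is $O(Jr^4)$, and its derivative in $\eta$ is $O(Jr^6)$.

All four are $o(h)$, so
$$\mathbb Eu_{\eta_1}(\hat y_1)=-\frac h2\sum_{j=1}^J\int_{\eta_T}^{\eta_1}\phi(b_j,X;\eta)\frac{d\eta}\eta+o(h)\ge c\ell hJ.$$
The inequality follows from (8). After rescaling to the $j$th digit, the limits of integration tend to $0$ and $\infty$ uniformly in $j$.

Let $p$ and $q$ be the densities of $y_{\eta_1}$ and $\hat y_1$, and put $\varphi=u_{\eta_1}/\sqrt J$. Then $\mathbb E_p\varphi=0$, $\mathbb E_p\varphi^4\le3$ and $|\varphi|\le\sqrt J$.

By (15), the Hellinger distance $\mathsf H=\|\sqrt p-\sqrt q\|_2$ is at most $C\ell h\sqrt J$. Hence $\mathbb E_q\varphi^4\le6+2J^2\mathsf H^2\le7$. Two applications of Cauchy–Schwarz give
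$$c\,\ell^2h^2J\le(\mathbb E_q\varphi)^2\le2\,\mathrm{TV}(p,q)\int\varphi^2|p-q|\le2\sqrt{20}\;\mathsf H\;\mathrm{TV}(p,q).$$
The error for the flat target is therefore at least $c\ell h\sqrt J$.

### B.4 Return to the DtN matrices

For each atom of $\Psi(X)$, choose an admissible conductivity with that matrix. This defines a finitely supported prior under which $Z=z$. We compare it with the flat target.

Corresponding atoms differ by $O(r^2)$. Since $c_0\ge4$, the two laws of $X_1$ differ by $O(r^2/\tau_1)=O(T^{-7/4})$ in total variation.

At a point $x$ and noise level $\tau$, the unnormalized posterior log-weights differ by $O(r^2(|x-x_*|+r)/\tau^2)$. The posterior means thus differ by
$$O\big(r^2+r^3(|x-x_*|+r)/\tau^2\big).$$

With exact scores, (4) reads $\hat x_{t-1}=(1-\theta_t)\hat x_t+\theta_ta+\sqrt{\theta_t}\tau_{t-1}W_t$, where $|a-x_*|=O(r)$. Iterating gives $\mathbb E|\hat x_t-x_*|^2=O(\tau_t^2+r^2)$. Along either sampler, the posterior means therefore differ by $O(r^4/\tau_1^2)$ in $L^2$.

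By the chain rule, the relative entropy between the two samplers is $O(r^8\tau_1^{-6}\log T)=O(T^{-3}\log T)$. Both comparisons cost $o(h)$ in total variation, and so
$$\mathrm{TV}_z\ge c\ell h\sqrt J-o(h)\ge c\,\ell_z\log^{3/2}T/T.\qquad∎$$
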